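# How Sparsity and Concentration Force Gradient Gain in Attention: Optimal Rules for Gaussian Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the backward gain of attention can be when the attention mechanism itself is free to change. We consider one attention row over $T$ independent Gaussian tokens. Its weights may be any weakly differentiable function of the tokens that gives each token expected weight $1/T$, and its gain is the mean squared norm of its Jacobian.

Among rules whose nonnegative weights sum to one, dot-product sparsemax is exactly optimal at every $T$: no rule that is at least as sparse and at least as concentrated has smaller gain. The least gain with at most $k\in(1,T)$ active keys on average is $m_T^2/(k-1)$ up to an additive $1$, where $m_T\sim\sqrt{2\ln T}$ is the expected maximum of $T$ standard Gaussians. These results follow from a variational principle that covers $\alpha$-entmax for all $1\le\alpha\le2$.

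Among rules with weights in $[0,1]$, we determine the least gain as $T\to\infty$ at every limiting concentration in $(0,1)$, and we give an activation that attains it. This gain grows like $\ln T$, and softmax exceeds it by a factor below $2.17$.

## 1 Introduction

Attention is useful because it selects, and selection has a cost in the backward pass. For softmax with independent Gaussian logits of variance $\gamma$, Giorlandino & Goldt (2026) locate the onset of concentration at $\gamma=2\ln T$. Anonymous (2026) show that the gradient gain diverges beyond this point. They derive the upper reference $(2\ln T)^{1/4}$ for the query–key (QK) initialization scale, and ask what happens under QK-norm control and with sparse or linear attention. Behind these cases lies one question: *can any attention mechanism select without amplifying gradients, and which mechanism amplifies them least?*

Their formulas contain a hint. Let $u$ be the limiting expected squared norm of an attention row. Eliminating the QK scale between their forward and backward limits gives

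$$\frac{\text{gain of softmax}}{\ln T}\longrightarrow\frac23\cdot\frac{u}{1-u}.\tag{1}$$

This relation no longer mentions initialization, so we can ask how much of it is due to softmax.

We answer by optimizing over the whole mechanism.[^1] We study one row over independent Gaussian tokens. The weights must be weakly differentiable, lie in $[0,1]$, and favor no position on average. The QK matrices, the scoring function and the normalizer are otherwise arbitrary.

Our main result concerns weights that sum to one. Write $\mathrm D$ for the gain, $\mathrm U$ for the expected squared norm of the row, and $\mathrm K$ for its expected number of nonzero entries. For every $T$ and $\gamma$, the quantity

$$\mathrm D+\gamma(\mathrm K-1)-\mathrm U$$

is minimized by sparsemax applied to dot-product logits of variance $\gamma$. No limit in width or sequence length is taken. The gain of sparsemax stays bounded exactly when $\gamma=O(1/\ln T)$. This corresponds to a QK scale of order $(\ln T)^{-1/4}$, the reciprocal of the softmax reference.

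Our second result drops the sparsity constraint and allows unnormalized weights. We compute the exact long-sequence minimum of $\mathrm D/\ln T$ at each concentration $u\in(0,1)$. It is at least $(\pi^2/32)\,u/(1-u)$. In this setting, a change of mechanism can therefore improve the constant in Eq. (1), but it cannot remove the divergence.

[^1]: Appendix A.1 discusses related work and the origin of the proof ideas.

## 2 Preliminaries

**Attention rules.** Fix a query and $T\ge2$. Let $x\sim\mathcal N(0,I_N)$ collect the context. For $T$ independent tokens in $\mathbb R^d$ we have $N=Td$, but our lower bounds hold for every $N$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $H^1$ for the Gaussian Sobolev space, and $\Delta$ for the probability simplex in $\mathbb R^T$.

**Definition 2.1 (Attention rule).** A *rule* is a map $a:\mathbb R^N\to[0,1]^T$ in $H^1$. It is *balanced* if $\mathbb Ea_i=1/T$ for every $i$, and *normalized* if it takes values in $\Delta$.

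A normalized rule that is equivariant under permutations of the tokens is automatically balanced. Subject to the $H^1$ condition, this includes softmax with QK-Norm or soft-capping, entmax, linear attention with positive features, and neural scoring functions, at any parameter values. Sigmoid attention with a calibrated bias is balanced but unnormalized. Discontinuous maps such as hard top-$k$ are excluded.

**Gain, concentration and sparsity.** We use three statistics:

$$\mathrm D(a)=\mathbb E\sum_i|\nabla a_i|^2,\qquad \mathrm U(a)=\mathbb E|a|^2,\qquad \mathrm K(a)=\mathbb E\,\#\{i:a_i>0\}.$$

The first bounds the input gradient of a head from below at finite width.

**Proposition 2.2 (Input-gradient bound, proof in Appendix D.1).** *Let $x_1,\dots,x_T\sim\mathcal N(0,I_d)$ be independent. Suppose that a rule $a$ depends only on the keys $W_K^\top x_i$, where $W_K\in\mathbb R^{d\times d_h}$ is fixed. Let $W_V\in\mathbb R^{d\times d}$ be independent of the tokens, with i.i.d. $\mathcal N(0,\sigma_V^2/d)$ entries. For the output $o=\sum_ia_iW_V^\top x_i$ and any fixed upstream gradient $g$,*

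$$\mathbb E\,|\nabla_x\langle o,g\rangle|^2\ \ge\ \sigma_V^2\,(1-d_h/d)\,\mathrm D(a)\,|g|^2 .$$

**Dot-product logits.** For a fixed query $q$, the logits $\langle q,W_K^\top x_i\rangle/\sqrt{d_h}$ equal $\sqrt\gamma\,z_i$, where $z\sim\mathcal N(0,I_T)$ and $\gamma=|W_Kq|^2/d_h$. For QK entries of variance $\sigma_{qk}^2/d$ and an RMS-normalized query token, $\gamma$ tends to $\sigma_{qk}^4$ at large width. We write $m_T=\mathbb E\max_iz_i\sim\sqrt{2\ln T}$.

**The softmax benchmark.** For $a=\mathrm{softmax}(\sqrt\gamma z)$, the statistics $\mathrm D$ and $\mathrm U$ are the quantities $\gamma\mathrm J_{\gamma,1}$ and $\mathrm U_{\gamma,1}$ of Anonymous (2026). Their Eq. (6) and Theorem 4.1 state that, for $\gamma=\lambda\ln T$ with fixed $\lambda>2$,

$$\mathrm U\to u=1-\sqrt{2/\lambda},\qquad \mathrm D/\ln T\to(\sqrt{2\lambda}-2)/3 .$$

Substituting $\sqrt{2\lambda}=2/(1-u)$ gives Eq. (1).

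## 3 A Basis: A Variational Principle for Attention Rules

Many normalizers are regularized maximizers of the logits (Niculae & Blondel, 2017). We show that a large class of them also solves a minimization problem over all normalized rules.

**Assumption 3.1 (Concave response).** The function $\omega$ is smooth on $[0,1]$, with $\omega(0)=0$, $\omega'>0$ and $\omega''\le0$.

Let $\phi$ be continuous on $[0,1]$ with $\phi''=1/\omega$ on $(0,1]$. Define

$$\Omega(a)=\sum_i\phi(a_i),\qquad \Phi(z)=\max_{a\in\Delta}\{\langle a,z\rangle-\Omega(a)\},$$

and let $\pi(z)=\nabla\Phi(z)$ be the maximizer. Since $\phi'(0^+)=-\infty$, it is the unique interior point of $\Delta$ at which $\phi'(\pi_i)-z_i$ does not depend on $i$.

For $a\in\Delta$, put $\omega_i=\omega(a_i)$ and $W=\sum_i\omega_i$. Concavity gives $W\ge\omega(1)>0$. For a family $y=(y_1,\dots,y_T)$ in a Euclidean space, set

$$\bar y_i=y_i-\frac1W\sum_j\omega_jy_j,\qquad Q_a(y)=\sum_i\omega_i|\bar y_i|^2=\frac1{2W}\sum_{i,j}\omega_i\omega_j|y_i-y_j|^2.\tag{2}$$

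The *energy* of a normalized rule is

$$\mathcal E(a)=\mathbb E\Big[\sum_i\frac{|\nabla a_i|^2}{\omega(a_i)}+Q_a(y)-2\Omega(a)\Big].\tag{3}$$

In the first sum we omit indices with $a_i=0$, where $\nabla a_i=0$ almost everywhere. We abbreviate $yx=(\langle y_i,x\rangle)_{i\le T}$.

**Theorem 3.2 (Variational principle, proof in Appendix C).** *Under Assumption 3.1, fix $y_1,\dots,y_T\in\mathbb R^m$ and an interior point $v$ of $\Delta$. For every $N$ and every normalized rule with $\mathbb Ea=v$,*

$$\mathcal E(a)\ \ge\ 2\inf_{\theta\in\mathbb R^T}\big\{\mathbb E\,\Phi(yZ+\theta)-\langle v,\theta\rangle\big\},\qquad Z\sim\mathcal N(0,I_m).\tag{4}$$

*Equality holds if and only if $a(x)=\pi(y'x+\theta)$ almost everywhere, for some $\theta$ and some $y'_i\in\mathbb R^N$ with $|y_i'-y_j'|=|y_i-y_j|$ for all $i,j$. Equality is attained whenever $N\ge T-1$.*

The competitors need not be built from logits at all. Linear scores and the normalizer $\pi$ are both conclusions of the theorem. A nonuniform positional profile $v$ changes the minimizer only through an additive bias $\theta$.

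## 4 The Price of Sparsity: Sparsemax Is Exactly Optimal

For $1<\alpha\le2$, the $\alpha$-entmax map $\pi_\alpha$ (Peters et al., 2019) uses the regularizer $\Omega_\alpha(a)=\sum_ia_i^\alpha/(\alpha(\alpha-1))$. Softmax uses $\Omega_1(a)=\sum_ia_i\ln a_i$. Let $\Phi_\alpha$ be the corresponding maximum value. The map $\pi_2$ is sparsemax, the Euclidean projection onto $\Delta$ (Martins & Astudillo, 2016).

**Theorem 4.1 (Optimality of entmax and sparsemax, proof in Appendix D.2).** *Let $1\le\alpha\le2$ and $\gamma\ge0$. Put $\omega_i=a_i^{2-\alpha}\mathbf 1\{a_i>0\}$ and $W=\sum_i\omega_i$. Every balanced normalized rule satisfies*

$$\mathbb E\Big[\sum_{a_i>0}\frac{|\nabla a_i|^2}{\omega_i}+\gamma\Big(W-\frac{\sum_i\omega_i^2}{W}\Big)-2\Omega_\alpha(a)\Big]\ \ge\ 2\,\mathbb E\,\Phi_\alpha(\sqrt\gamma z),\tag{5}$$

*with equality for $a=\pi_\alpha(\sqrt\gamma z)$. In particular, $\alpha=2$ gives*

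$$\mathrm D(a)+\gamma\big(\mathrm K(a)-1\big)-\mathrm U(a)\ \ge\ 2\,\mathbb E\,\Phi_2(\sqrt\gamma z),\tag{6}$$

*with equality for $a_\gamma=\mathrm{sparsemax}(\sqrt\gamma z)$.*

Hence $\mathrm K(a)\le\mathrm K(a_\gamma)$ and $\mathrm U(a)\ge\mathrm U(a_\gamma)$ together imply $\mathrm D(a)\ge\mathrm D(a_\gamma)$. Optimizing over $\gamma$ gives a bound in terms of sparsity alone.

**Corollary 4.2 (Least gain at a given sparsity, proof in Appendix D.3).** *For every $T\ge2$, $N\ge T$ and real $k\in(1,T)$,*

$$\frac{m_T^2}{k-1}-1\ \le\ \inf\{\mathrm D(a):a\text{ balanced and normalized},\ \mathrm K(a)\le k\}\ \le\ \frac{m_T^2}{k-1}.$$

*Moreover, $\sqrt\gamma\,m_T-\frac12\le\mathrm D(a_\gamma)\le\sqrt\gamma\,m_T$.*

**Practical implication.** A balanced normalized rule with bounded gain must keep at least a constant times $\ln T$ keys active on average. Sparsemax achieves this order, and its gain is bounded if and only if $\gamma=O(1/\ln T)$. With $\gamma=\sigma_{qk}^4$, its reference scale is therefore

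$$\sigma_{qk}\asymp(2\ln T)^{-1/4}.$$

At any fixed positive QK scale, the gain of sparsemax diverges with $T$.

## 5 The Price of Concentration: An Exact Frontier

We now allow all balanced rules and constrain only their concentration. For $\xi>0$ and $0<u<1$, define

$$c_\xi=\frac1{1+e^{\pi/\xi}},\qquad \mathcal G(u)=\sup_{\xi>0}\ \frac{1+\xi^2}{2}\,(u-2c_\xi).$$

Define an activation $f_\xi$ that equals $0$ for $t\le0$, equals $1$ for $t\ge2\pi/\xi$, and in between is

$$f_\xi(t)=c_\xi\Big[1-e^{t/2}\Big(\cos\frac{\xi t}2-\frac1\xi\sin\frac{\xi t}2\Big)\Big].\tag{7}$$

**Theorem 5.1 (Least gain at a given concentration, proof in Appendix E.1).** *Fix $u\in(0,1)$ and let $T\to\infty$, with $N$ varying arbitrarily. Every sequence of balanced rules with $\mathrm U\to u$ satisfies*

$$\liminf\ \mathrm D/\ln T\ \ge\ \mathcal G(u).$$

*For a suitable $\xi$ and thresholds $\tau_T$, the rules $a_i=f_\xi\big(\sqrt{2\ln T}\,(z_i-\tau_T)\big)$ are balanced and satisfy $\mathrm U\to u$ and $\mathrm D/\ln T\to\mathcal G(u)$.*

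**Proposition 5.2 (Shape of the frontier, proof in Appendix E.2).** *For all $u\in(0,1)$,*

$$\mathcal G(u)\ge\frac{\pi^2}{32}\cdot\frac u{1-u}.$$

*The ratio $\mathcal G(u)(1-u)/u$ tends to $1/2$ as $u\to0$ and to $\pi^2/32$ as $u\to1$. For every $\varepsilon>0$, there are also balanced normalized rules with*

$$0<\liminf\mathrm U\le\limsup\mathrm U\le\varepsilon,\qquad \limsup\frac{\mathrm D}{\mathrm U\ln T}\le\frac12+\varepsilon .$$

**Practical implication.** Every balanced rule with limiting concentration $u\in(0,1)$ has a gain that grows at least like $\ln T$. By Eq. (1), softmax is within a factor $64/(3\pi^2)<2.17$ of the best such rule. In this model, QK-Norm and soft-capping can keep the gain bounded only by preventing concentration. Near the onset of concentration, the best possible saving over softmax tends to one quarter, and normalized rules can approach it.

## 6 Conclusion and Discussion

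For one balanced attention row over Gaussian tokens, sparsity and concentration each force a minimum backward gain. Dot-product sparsemax is exactly optimal among normalized rules at its own sparsity and concentration. The activation (7) is asymptotically optimal among rules with weights in $[0,1]$ at each concentration.

For normalized rules constrained only by concentration, we have not found the exact constant. It lies between $\mathcal G(u)$ and $\frac23u/(1-u)$. We also do not prove uniqueness in Theorem 4.1 for $\alpha>1$. Propagation through depth, training dynamics and non-Gaussian tokens are outside the scope of our results.

## A Additional Discussion

### A.1 Additional Related Works

**Softmax at long context.** Anonymous (2026) supply the statistics we use and the question we pursue. Bruno et al. (2026) and Hayase & Karakida (2026) study critical logit scales. Emadi (2026) studies the sensitivity of the softmax Jacobian, and Chu & Raginsky (2026) bound expected soft maxima. These works keep the normalizer fixed.

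**Optimal normalizers.** The closest optimization over normalizers is that of Epasto et al. (2020). They trade the worst-case Lipschitz constant of a map on logits against its error in approximating the maximum, and obtain optima up to constant factors. We measure mean-square gain, let the scoring function vary too, and obtain exact optima.

**Gaussian inequalities.** At $y=0$, Theorem 3.2 reduces to known $\Phi$-entropy inequalities, in which concavity of $1/\phi''$ is the standard hypothesis (Latała & Oleszkiewicz, 2000; Chafaï, 2004). Our semigroup calculation follows Bakry & Émery (1985).

For $y\ne0$, the energy is a diffuse-interface analogue of the perimeter of a partition. Milman & Neeman (2022) solved the Gaussian partition problem, and Wang (2026) and Xu (2026) treat its spherical and Euclidean counterparts. We adapt three ideas of Milman and Neeman: using translations to bound the effective dimension, summing second variations over a family of fields, and multiplying a field by a new Gaussian coordinate. The additional ingredient here is the sum-of-squares identity (14), which holds at finite interface width for every $\omega$ in Assumption 3.1.

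Theorem 5.1 uses classical Gaussian isoperimetry, in the spirit of Ehrhard (1984).

## B Anatomy of the Variational Argument

We first show that the energy has a minimizer over all dimensions at once. We then perturb this minimizer in two ways that preserve its mean. One perturbation smooths it by the Ornstein–Uhlenbeck semigroup. The other moves its weights along the response of $\pi$, with a new Gaussian coordinate as the amplitude.

Neither perturbation can lower the energy. However, the two changes add up to minus a sum of squares, so every square vanishes. This forces the differences of the logits $\phi'(a_i)$ to be affine, with the prescribed geometry.

## C Proofs for the Variational Principle

Subtracting a constant from $\phi$ changes both sides of (4) equally, so assume $\Omega\le0$. Since $\omega(t)$ is comparable to $t$, the function $\phi$ has modulus of continuity $O(\eta\ln(1/\eta))$. Constants may depend on $T,\omega,y,v$ and the minimizer under consideration.

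### C.1 Energy of Rules with Affine Logits

Let $a=\pi(y'x+\theta)$ be as in the theorem, with $\mathbb Ea=v$. Differentiate $\phi'(a_i)=\langle y_i',x\rangle+\theta_i-c(x)$ and use $\sum_i\nabla a_i=0$. This gives $\nabla a_i=\omega_i\bar y_i'$, so the first term in (3) equals $Q_a(y')=Q_a(y)$. Gaussian integration by parts gives $\mathbb E\langle a,y'x\rangle=\mathbb EQ_a(y')$. Therefore

$$\mathcal E(a)=2\,\mathbb E[\langle a,y'x\rangle-\Omega(a)]=2\big(\mathbb E\Phi(y'x+\theta)-\langle v,\theta\rangle\big).\tag{8}$$

The last expression is convex in $\theta$, and its gradient vanishes because $\mathbb Ea=v$. It therefore equals its infimum over $\theta$. Since $\Phi(z+c\mathbf 1)=\Phi(z)+c$, it depends on $y'$ only through the law of $(\langle y_i'-y_1',x\rangle)_i$, which the pairwise distances determine. Thus $a$ gives equality in (4).

It remains to show that the infimum of $\mathcal E$ over all dimensions is attained in dimension $T-1$, and that every rule attaining this infimum has the stated form.

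### C.2 A Minimizer over All Dimensions

Let $\mu_N$ be the infimum of $\mathcal E$ in dimension $N$ subject to $\mathbb Ea=v$. It is finite and nonincreasing in $N$.

**Lemma C.1.** *Each $\mu_N$ is attained, and $\mu_N=\mu_{N-1}$ for $N\ge T$.*

*Proof.* Because $\omega$ is concave, $(t,A)\mapsto|A|^2/\omega(t)$ is jointly convex. The gradient term of $\mathcal E$ is thus convex. By Fatou's lemma it is lower semicontinuous in $H^1$, and hence weakly lower semicontinuous. The other terms are bounded continuous functions of $a$. A minimizing sequence is bounded in $H^1$, which embeds compactly in Gaussian $L^2$. So a minimizer $a$ exists.

Let $N\ge T$. The rows of the $T\times N$ matrix $\mathbb E[ax^\top]$ sum to zero, so it has a nontrivial kernel. After a rotation, $\mathbb E[ax_1]=0$, where $x_1$ now denotes the first scalar coordinate. For small $h>0$, put

$$a^\pm(x)=a\big(\sqrt{1-h^2}\,x_1\pm h,\ x_2,\dots,x_N\big).$$

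By Mehler's formula, the density of $\mathcal N(\pm h,1-h^2)$ relative to $\mathcal N(0,1)$ is

$$\rho_\pm(x_1)=\sum_{n\ge0}\frac{h^n}{n!}\,\mathrm{He}_n(\pm1)\,\mathrm{He}_n(x_1).$$

Since $\mathrm{He}_2(\pm1)=0$, we have $\rho_\pm=1\pm hx_1+O(h^3)$ in $L^2$. Hence $\mathbb Ea^\pm=v+O(h^3)$.

With $r=hx_1/(1-h^2)$, direct calculation gives

$$\bar\rho:=\frac{\rho_++\rho_-}2=\frac{e^{-h^2/(2(1-h^2))}}{\sqrt{1-h^2}}\ \cosh(r)\,e^{-(1-h^2)r^2/2}.$$

The first factor is at most $1$. Also $\ln\cosh r\le r^2/2-c\min(r^2,r^4)$ for an absolute constant $c>0$. It follows that $\sup\bar\rho\le1+O(h^4)$.

Let $e$ be the integrand in (3), and let $e_1=\sum_i(\partial_1a_i)^2/\omega_i$, so that $0\le e_1\le e$. Then

$$\tfrac12\big(\mathcal E(a^+)+\mathcal E(a^-)\big)=\mathbb E[\bar\rho\,(e-h^2e_1)]\le\mu_N-h^2\,\mathbb Ee_1+O(h^4).$$

To restore the mean, take $\eta=h^{5/2}$ and replace $a^\pm$ by $(1-\eta)a^\pm+\eta v^\pm$, where

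$$v^\pm=\frac{v-(1-\eta)\mathbb Ea^\pm}{\eta}=v+O(h^{1/2})\in\Delta .$$

By convexity the gradient term does not increase. The remaining terms change by $O(\eta\ln(1/\eta))=o(h^2)$. Minimality now forces $\mathbb Ee_1=0$, so $a$ does not depend on $x_1$. ∎

From now on, $a$ is any rule of mean $v$ that attains $\mu=\min_N\mu_N$.

### C.3 The Second-Variation Identity

For $a\in\Delta$, write $\omega_i'=\omega'(a_i)$ and $\omega_i''=\omega''(a_i)$, and define

$$k_{ij}=\frac2W\,\omega_i\omega_i'\,\omega_j\omega_j'-\delta_{ij}\,\omega_i^2\omega_i'',\qquad B_a(p,q)=\sum_{i,j}k_{ij}\langle p_i,p_j\rangle\langle q_i,q_j\rangle .$$

The families $p$ and $q$ may lie in different Euclidean spaces. Assumption 3.1 gives $k_{ij}\ge0$, with strict inequality when $a_i,a_j>0$. Also $B_a(p,q)=B_a(q,p)$.

Let $F(a,A)=\sum_i|A_i|^2/\omega_i+Q_a(y)$.

**Lemma C.2.** *Let $a$ have positive entries. Consider a direction $(h,C)$ with $\sum_ih_i=0$ and $\sum_iC_i=0$. Put*

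$$s_i=A_i/\omega_i,\qquad p_i=h_i/\omega_i,\qquad t_i=(C_i-\omega_i'h_is_i)/\omega_i .$$

*The second derivative of $F$ at $(a,A)$ in this direction is*

$$2Q_a(t)+B_a(p,s)-B_a(p,\bar y).\tag{9}$$

*Proof.* The second derivative of the first term of $F$ is

$$2\sum_i\omega_i|t_i|^2-\sum_i\omega_i''h_i^2|s_i|^2.$$

We have $\sum_i\omega_i|t_i|^2=Q_a(t)+|\sum_i\omega_it_i|^2/W$ and $\sum_i\omega_it_i=-\sum_i\omega_i'h_is_i$. So this derivative equals $2Q_a(t)+B_a(p,s)$.

For the second term, use $Q_a(y)=\sum_i\omega_i|y_i|^2-|\sum_i\omega_iy_i|^2/W$, and translate $y$ so that its weighted mean vanishes at the base point. The second derivative is

$$\sum_i\omega_i''h_i^2|\bar y_i|^2-\frac2W\Big|\sum_i\omega_i'h_i\bar y_i\Big|^2=-B_a(p,\bar y).\qquad∎$$

For a rule $b$, we write $s_i=\nabla b_i/\omega(b_i)$, with $s_i=0$ where $b_i=0$. The quantities $s$ and $\bar y$ inside $B_b$ are always computed from $b$.

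### C.4 First Perturbation: Smoothing

Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup, with generator $L=\sum_j(\partial_j^2-x_j\partial_j)$. Put $a^\delta=(1-\delta)a+\delta v$ and $b=P_\tau a^\delta$. For $\delta,\tau>0$, this rule has mean $v$, has bounded derivatives of all orders, and has entries bounded away from zero. The integrations by parts below are therefore justified.

Set $\ell_i=\phi'(b_i)$, so that $s_i=\nabla\ell_i$. Using $\nabla Lb=L\nabla b-\nabla b$, we obtain

$$\frac d{d\tau}\mathbb EF(b,\nabla b)=-\sum_j\mathbb E\,F''[\partial_jb,\nabla\partial_jb]-2\,\mathbb E\sum_i\frac{|\nabla b_i|^2}{\omega(b_i)},$$

where $F''[h,C]$ is the second derivative in direction $(h,C)$. The derivative of $-2\mathbb E\Omega(b)$ cancels the last term.

In the $j$th summand, Lemma C.2 applies with $p_i=\partial_j\ell_i$ and $t_i=\partial_j\nabla\ell_i$. Summing over $j$ gives

$$-\frac d{d\tau}\mathcal E(b)=\mathbb E\big[2Q_b(\nabla^2\ell)+B_b(s,s)-B_b(s,\bar y)\big].\tag{10}$$

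By convexity of the gradient term, $\limsup_{\delta\to0}\mathcal E(a^\delta)\le\mu$. Choose $0<\delta_n\le1/n$ with $\mathcal E(a^{\delta_n})\le\mu+n^{-2}$. The function $\tau\mapsto\mathcal E(P_\tau a^{\delta_n})$ is continuous on $[0,1/n]$ and is at least $\mu$. By the mean value theorem, there is $\tau_n\in(0,1/n)$ at which (10) is at most $1/n$.

Let $b^n=P_{\tau_n}a^{\delta_n}$ and $\ell^n_i=\phi'(b^n_i)$. Then $b^n\to a$ in $H^1$. Pass to a subsequence along which the functions and their gradients converge almost everywhere. The expression

$$B_b(s,\bar y)=\frac2W\Big|\sum_i\omega_i'\,\bar y_i\,\nabla b_i^\top\Big|^2-\sum_i\omega_i''\,|\bar y_i|^2|\nabla b_i|^2$$

is a quadratic form in $\nabla b$ whose coefficients are bounded and continuous on $\Delta$. Its expectation therefore converges along $b^n$.

Every summand of $B_b(s,s)$ is nonnegative. The $(i,j)$ summand converges where $a_i,a_j>0$, and elsewhere the corresponding summand for $a$ is zero. Fatou's lemma yields

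$$2\limsup_n\mathbb EQ_{b^n}(\nabla^2\ell^n)+\mathbb EB_a(s,s)\ \le\ \mathbb EB_a(s,\bar y)<\infty.\tag{11}$$

### C.5 Second Perturbation: A New Gaussian Coordinate

Fix a coordinate of $\mathbb R^m$. Let $p_i$ be that coordinate of $\bar y_i$, and put $h_i=\omega_ip_i$. These are smooth functions of $a\in\Delta$, with $\sum_ih_i=0$ and $|h_i|=O(a_i)$.

Let $w$ be an independent standard Gaussian. Let $\chi$ be smooth, odd and bounded, with bounded derivative. For small $\varepsilon$,

$$a^\varepsilon(x,w)=a(x)+\varepsilon\chi(w)\,h(a(x))$$

is a normalized rule in dimension $N+1$ with mean $v$. Hence $\mathcal E(a^\varepsilon)\ge\mu$.

The chain rule gives $\nabla h_i=\omega_i'h_is_i+\omega_i\nabla p_i$. In Lemma C.2, the direction $(h,\nabla h)$ therefore has $t_i=\nabla p_i$. This vector does not depend on $i$, because the differences $p_i-p_j$ are constant. Thus $Q_a(t)=0$. Indices with $a_i=0$ may be dropped when applying the lemma, since there $h_i$, $\nabla a_i$ and $\nabla h_i$ vanish almost everywhere.

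We next justify a Taylor expansion under the expectation. For small $|\tau|$, the number $a_i+\tau h_i$ is comparable to $a_i$. So $1/\omega(a_i+\tau h_i)$ and its first three $\tau$-derivatives are $O(1/a_i)$. Moreover, $|\nabla h_i|=O(|\nabla a_i|+a_i|\nabla a|)$. The third $\tau$-derivative of

$$F(a+\tau h,\nabla a+\tau\nabla h)-2\Omega(a+\tau h)$$

is consequently $O(1+\sum_i|\nabla a_i|^2/\omega_i)$, which is integrable.

The first-order term vanishes because $\mathbb E\chi=0$. The $w$-derivative adds $\varepsilon^2\chi'^2Q_a(p)+O(\varepsilon^3)$ to the integrand. The second-order term of $-2\Omega$ is $-\varepsilon^2\chi^2Q_a(p)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives

$$0\le\tfrac12\,\mathbb E\chi^2\ \mathbb E\big[B_a(p,s)-B_a(p,\bar y)\big]+\big(\mathbb E\chi'^2-\mathbb E\chi^2\big)\,\mathbb EQ_a(p).\tag{12}$$

Take $\chi(w)=n\tanh(w/n)$ and let $n\to\infty$, so that both moments tend to $1$. Summing over the coordinates of $\mathbb R^m$ yields

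$$\mathbb EB_a(\bar y,\bar y)\le\mathbb EB_a(s,\bar y).\tag{13}$$

### C.6 Combining the Perturbations

*Proof of Theorem 3.2.* By the definition of $B_a$,

$$B_a(s,s)-2B_a(s,\bar y)+B_a(\bar y,\bar y)=\sum_{i,j}k_{ij}\big(\langle s_i,s_j\rangle-\langle\bar y_i,\bar y_j\rangle\big)^2.\tag{14}$$

Adding (11) and (13) shows that (14) vanishes almost everywhere, and that $\mathbb EQ_{b^n}(\nabla^2\ell^n)\to0$.

The diagonal terms give $|s_i|=|\bar y_i|$ where $a_i>0$. Hence $|\nabla a_i|\le Ma_i$ almost everywhere, for a constant $M$. Thus $a$ has a Lipschitz representative, and $\ln(a_i+\delta)$ is $M$-Lipschitz for every $\delta>0$. Since $\mathbb Ea_i>0$, it follows that $a_i>0$ everywhere.

Now $b^n\to a$ locally uniformly. So the weights $\omega(b_i^n)$ are locally bounded below, and $\ell_i^n\to\phi'(a_i)$ locally uniformly. By the last expression in (2), $\nabla^2(\ell_i^n-\ell_1^n)\to0$ in $L^2_{\mathrm{loc}}$. Therefore

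$$\phi'(a_i)-\phi'(a_1)=\langle y_i',x\rangle+\theta_i$$

for some $y_i'$ and $\theta_i$. This says that $a=\pi(y'x+\theta)$.

Finally, $y_i'-y_j'=s_i-s_j$, and all $k_{ij}$ are positive. The vanishing of (14) gives $|y_i'-y_j'|=|y_i-y_j|$. Section C.1 now identifies $\mu$ with the right side of (4). ∎

## D Proofs for Input Gradients and Sparse Attention

### D.1 Input-Gradient Bound

*Proof of Proposition 2.2.* Put $\zeta=W_Vg$, so that $\langle o,g\rangle=\sum_ia_i\langle x_i,\zeta\rangle$. Write $x_i=x_i^\parallel+x_i^\perp$, where $x_i^\parallel$ is the projection onto the column space of $W_K$. The gradient equals

$$\sum_i\langle x_i^\perp,\zeta\rangle\nabla a_i$$

plus a term determined by $\zeta$ and the $x_i^\parallel$. Conditionally on these variables, the coefficients $\langle x_i^\perp,\zeta\rangle$ are independent and centered, with variance $|\zeta^\perp|^2$. The conditional second moment is therefore at least $|\zeta^\perp|^2\sum_i|\nabla a_i|^2$. Conclude using independence and $\mathbb E|\zeta^\perp|^2\ge\sigma_V^2(1-d_h/d)|g|^2$. ∎

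### D.2 Entmax and Sparsemax

*Proof of Theorem 4.1.* Take $v=\mathbf 1/T$, and let $y_i$ be $\sqrt\gamma$ times the $i$th basis vector of $\mathbb R^T$. Then $Q_a(y)=\gamma(W-\sum_i\omega_i^2/W)$. By symmetry, the infimum in (4) is attained at $\theta=0$. For $\alpha=1$, the result is Theorem 3.2 with $\omega(t)=t$.

Let $1<\alpha\le2$, and assume that the left side of (5) is finite. For $0<\eta\le1$, define

$$\omega_\eta(t)=t(t+\eta)^{1-\alpha}=(t+\eta)^{2-\alpha}-\eta(t+\eta)^{1-\alpha}.$$

The second expression shows that Assumption 3.1 holds. Choose

$$\phi_\eta(t)=\int_t^1\frac{r-t}{\omega_\eta(r)}\,dr=\int_t^1\Big(1-\frac tr\Big)(r+\eta)^{\alpha-1}dr .$$

As $\eta\to0$, this converges uniformly to $t^\alpha/(\alpha(\alpha-1))$ plus an affine function. On $\Delta$, the affine part adds the same constant to both sides of (4). Up to this constant, the regularizers and their maximum values converge uniformly to $\Omega_\alpha$ and $\Phi_\alpha$.

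Fix $0<\rho\le1/2$. Apply Theorem 3.2, with $\omega_\eta$, to the balanced rule $b=(1-\rho\eta)a+\rho\eta v$. Where $a_i>0$,

$$\frac1{\omega_\eta(b_i)}=b_i^{\alpha-2}\Big(1+\frac\eta{b_i}\Big)^{\alpha-1}\le 2\Big(1+\frac T\rho\Big)\,a_i^{\alpha-2},$$

and the left side tends to $a_i^{\alpha-2}$. Where $a_i=0$, we have $\nabla b_i=0$ almost everywhere. By dominated convergence, the gradient term tends to that of (5).

The weights $\omega_\eta(b_i)$ tend to $a_i^{2-\alpha}$ on the support of $a$, and they are at most $\rho$ off it. The expression $Q$ is bounded and continuous in these weights. Letting $\eta\to0$ and then $\rho\to0$ proves (5).

For equality, $\Omega_\alpha$ is strongly convex on $\Delta$, so $a=\pi_\alpha(\sqrt\gamma z)$ is Lipschitz. It is balanced by symmetry. On its support, $a_i^{\alpha-1}/(\alpha-1)-\sqrt\gamma z_i$ does not depend on $i$. Differentiating almost everywhere gives $\nabla a_i=\omega_i\bar y_i$, so the calculation leading to (8) applies.

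For $\alpha=2$, each $\omega_i$ is the indicator of $a_i>0$, and $2\Omega_2=|a|^2$. This gives (6). ∎

### D.3 Least Gain at a Given Sparsity

*Proof of Corollary 4.2.* Testing the maximum at a vertex gives $\Phi_2(\sqrt\gamma z)\ge\sqrt\gamma\max_iz_i-\frac12$. If $\mathrm K(a)\le k$, then (6) implies

$$\mathrm D(a)\ge2\sqrt\gamma\,m_T-\gamma(k-1)-1 .$$

The choice $\sqrt\gamma=m_T/(k-1)$ proves the lower bound.

For sparsemax, $\nabla a_i=\omega_i\bar y_i$ and Gaussian integration by parts give

$$\mathrm D(a_\gamma)=\gamma\big(\mathrm K(a_\gamma)-1\big)=\sqrt\gamma\ \mathbb E\langle a_\gamma,z\rangle.\tag{15}$$

Hence $\mathrm D(a_\gamma)(\mathrm K(a_\gamma)-1)=(\mathbb E\langle a_\gamma,z\rangle)^2\le m_T^2$.

By (15), $\mathrm K(a_\gamma)$ is continuous for $\gamma>0$ and tends to $1$ as $\gamma\to\infty$. It tends to $T$ as $\gamma\to0$, because $a_\gamma\to\mathbf 1/T$ pointwise. So it takes the value $k$, which proves the upper bound.

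Finally, the right side of (15) is at most $\sqrt\gamma\,m_T$, and it is at least $\mathbb E\Phi_2(\sqrt\gamma z)\ge\sqrt\gamma\,m_T-\frac12$. ∎

## E Proofs for the Concentration Frontier

We use the Gaussian isoperimetric inequality (Sudakov & Tsirelson, 1974; Borell, 1975) in its coarea form. Every nonnegative $h\in H^1$ satisfies

$$\mathbb E|\nabla h|\ge\int_0^\infty I\big(\mathbb P(h>r)\big)\,dr,\tag{16}$$

where $I(q)$ is the standard normal density evaluated at the $q$-quantile. The function $I$ is concave, with $I(0)=0$ and $I(q)\sim q\sqrt{2\ln(1/q)}$ as $q\to0$.

### E.1 The Frontier

*Proof of Theorem 5.1.* Write $f=f_\xi$, $c=c_\xi$, $\Lambda=(1+\xi^2)/4$ and $\beta=\sqrt{2\ln T}$. On $[0,2\pi/\xi]$,

$$f'(t)=\frac{2c\Lambda}{\xi}\,e^{t/2}\sin\frac{\xi t}2,\qquad f'-f''=\Lambda(f-c).$$

Thus $f$ is $C^1$ on $\mathbb R$ and increases strictly from $0$ to $1$ on this interval.

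Define $p$ on $[0,1]$ by $p(f(t))=f'(t)$, and set $g(r)=\int_0^rp$. The function $p$ is continuous, with $p(0)=0$. Multiplying the differential equation by $2f'$ and integrating gives

$$2g(r)-p(r)^2=\Lambda(r^2-2cr),\qquad 0\le r\le1.\tag{17}$$

**Lower bound.** Completing a square gives

$$|\nabla a_i|^2\ge2\beta\,|\nabla g(a_i)|-\beta^2p(a_i)^2.$$

Fix $\delta\in(0,1)$. For $r\ge\delta$, Markov's inequality gives $\mathbb P(a_i>r)\le1/(T\delta)$. Since $I(q)/q$ is nonincreasing, (16) yields, uniformly in $i$,

$$\mathbb E|\nabla g(a_i)|\ge\int_\delta^1p(r)\,I\big(\mathbb P(a_i>r)\big)\,dr\ge(1-o(1))\,\beta\ \mathbb E\big[g(a_i)-g(a_i\wedge\delta)\big].$$

Balance implies $\sum_i\mathbb Eg(a_i)\le\max p$ and $\sum_i\mathbb Eg(a_i\wedge\delta)\le\max_{[0,\delta]}p$. Summing over $i$ and using (17) gives

$$\mathrm D/\beta^2\ge\Lambda(\mathrm U-2c)-2\max_{[0,\delta]}p-o(1).$$

Let $T\to\infty$, then let $\delta\to0$, and take the supremum over $\xi$. This proves the lower bound.

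**Attainment.** Choose $\tau_T$ so that $\mathbb Ef(\beta(z_1-\tau_T))=1/T$. Then

$$\mathbb P\big(z_1>\tau_T+2\pi/(\xi\beta)\big)\le1/T\le\mathbb P(z_1>\tau_T),$$

so $\tau_T/\beta\to1$. The density of $\beta(z_1-\tau_T)$ is proportional to $\exp(-\tau_Tt/\beta-t^2/(2\beta^2))$. For bounded $h$ supported on $[0,\infty)$, dominated convergence gives

$$T\,\mathbb Eh\big(\beta(z_1-\tau_T)\big)\to[h]:=\frac{\int h(t)e^{-t}dt}{\int f(t)e^{-t}dt}.\tag{18}$$

Hence $\mathrm U\to u_\xi:=[f^2]$ and $\mathrm D/\beta^2\to[f'^2]$.

Integration by parts gives $[g(f)]=[f'^2]$. By (17), it follows that $[f'^2]=\Lambda(u_\xi-2c)$. The limit of $\mathrm D/\ln T$ is therefore at most $\mathcal G(u_\xi)$, and by the lower bound it equals $\mathcal G(u_\xi)$.

It remains to reach every $u$. Direct integration gives

$$\int fe^{-t}dt=\int f'e^{-t}dt=e^{-\pi/\xi},\qquad \int f'^2e^{-t}dt=\frac{4\pi c^2\Lambda^2}{\xi^3}.$$

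Consequently,

$$u_\xi=2c+\frac{\pi(1+\xi^2)}{\xi^3}\,c(1-c).$$

This is continuous in $\xi$. It tends to $0$ as $\xi\to0$ and to $1$ as $\xi\to\infty$. ∎

### E.2 Shape of the Frontier

*Proof of Proposition 5.2.* Put $w=1-u$ and $\vartheta=\pi/(2\xi)$. Since $1-2c_\xi=\tanh\vartheta$,

$$\mathcal G(u)=\sup_{\vartheta>0}\ \frac12\Big(1+\frac{\pi^2}{4\vartheta^2}\Big)(\tanh\vartheta-w).$$

**Uniform bound.** The choice $\vartheta=2\operatorname{artanh}w$ gives

$$\frac{w\,\mathcal G(u)}u\ \ge\ \frac{1+w}{2(1+w^2)}\Big[w^2+\frac{\pi^2}{16}\Big(\frac w{\operatorname{artanh}w}\Big)^2\Big].\tag{19}$$

The inequality $t\le\sinh t$ implies $(w/\operatorname{artanh}w)^2\ge1-w^2$. So the bracket is at least $\pi^2/16$, and (19) is at least $\pi^2/32$.

**Endpoints.** As $u\to0$, the right side of (19) tends to $1/2$. Only those $\xi$ with $2c_\xi<u$ contribute to the supremum defining $\mathcal G$, and they tend uniformly to $0$. Thus $\mathcal G(u)\le(\frac12+o(1))u$.

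For $u\to1$, the bound $\tanh\vartheta\le\min(1,\vartheta)$ gives $\mathcal G(u)\le\frac12+\pi^2/(32w)$. This matches the uniform lower bound.

**Normalized rules.** Choose $\xi$ with $\mathcal G(u_\xi)/u_\xi<\frac12+\frac\varepsilon2$, and fix an integer $n$. For $T>n$, let $b_i=f_\xi(\beta(z_i-\tau))/n$, with $\tau$ chosen to make $b$ balanced. The argument for (18) gives

$$\mathrm U(b)\to u_\xi/n,\qquad \mathrm D(b)/\ln T\to\mathcal G(u_\xi)/n .$$

Put $S=\sum_ib_i$ and $a=(b+\mathbf 1/T)/(1+S)$. This rule is normalized and balanced, and $|a|^2\le\max_ia_i\le1/n+1/T$. Each $b_i$ depends only on $z_i$, so $|\nabla S|=|\nabla b|$. Therefore

$$|\nabla a|\le\frac{(1+|a|)\,|\nabla b|}{1+S}.$$

The variable $S'=S-b_1$ is independent of $z_1$. By symmetry,

$$\mathrm D(a)\le\big(1+\sqrt{1/n+1/T}\big)^2\,\mathrm D(b)\ \mathbb E(1+S')^{-2},\qquad \mathrm U(a)\ge\mathrm U(b)\ \mathbb E(1+1/n+S')^{-2}.$$

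The variable $S'$ has mean $1-1/T$ and variance at most $1/n$. Both expectations are therefore $\frac14+O(n^{-1/2}+T^{-1})$. Taking $n$ sufficiently large proves the last claim. ∎
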